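# Monte Carlo Computation of the Rank of a Matrix over the Weyl Algebra in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be an $m\times n$ matrix of linear differential operators of order at most $d$, with polynomial coefficients of degree at most $d$, over a field $\mathbb K$ of characteristic zero or sufficiently large. We give a Monte Carlo algorithm which finds the rank $r$ of $F$ and a nonsingular $r\times r$ submatrix using $\tilde O(r^{\omega-2}mn\,d^{\omega})$ operations in $\mathbb K$. For square matrices this is $\tilde O((nd)^\omega)$, the best known cost of one product of two such matrices. For nonsingular $F$ we also obtain the order of the Dieudonné determinant, which in characteristic zero is the dimension of the solution space of $Fy=0$. The result on ranks and submatrices extends to recurrence operators. The main subroutine is deterministic. Over the same fields, it computes the product $M(n-1)\cdots M(1)M(0)$, for an $n\times n$ polynomial matrix $M$ of degree $d$, in $\tilde O((nd)^\omega)$ operations.

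## 1 Introduction

We study the rank of a matrix $F\in\mathbb W^{m\times n}$ over the Weyl algebra $\mathbb W=\mathbb K\langle x,\partial\rangle$, where $\partial x=x\partial+1$. The rank tells whether the differential system $Fy=0$ is underdetermined, and how many of its equations are independent. We say that $F$ has *size at most $d$*, with $d\ge1$, if its entries have degree at most $d$ in each of $x$ and $\partial$. Costs count operations in $\mathbb K$. We write $\omega$ for a feasible exponent of matrix multiplication, and $\tilde O$ omits logarithmic factors.

For matrices over $\mathbb K[x]$, the rank costs no more than a matrix product. Storjohann and Villard [18] proved this with a Las Vegas algorithm. Labahn, Neiger, Vu and Zhou [14] gave a deterministic algorithm which also finds the rank profile, with a rank-sensitive cost in $\tilde O(r^{\omega-2}mnd)$. If a probability of error is accepted, the commutative problem is easy, since one can evaluate at a random point.

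This shortcut is not available for differential operators. In characteristic zero, $\mathbb W$ has no nonzero finite-dimensional representation. Moreover, replacing $\partial$ by a commuting variable can change the rank in either direction (Example 2.2).

Existing algorithms work over $\mathbb K(x)$, or without fractions over $\mathbb K[x]$. They include EG-eliminations [1], row reduction [2, 3], the computation of Hermite and Popov forms [9, 13], and Oki's algorithms for valuations of Dieudonné determinants [16]. All of them pay for the growth of the coefficients. Even for square matrices with $d=1$, and even with randomization, we know of no published bound below $n^{\omega+1}$ operations in $\mathbb K$. In contrast, two $n\times n$ matrices of size at most $d$ can be multiplied in $\tilde O((nd)^\omega)$ operations by evaluation and interpolation [4, 10].

Our main result closes this gap for Monte Carlo algorithms. Assume that the characteristic is zero or exceeds a constant times $\min(m,n)d$, and that $\mathbb K$ is large enough for the random choices. Then the rank $r$, a nonsingular $r\times r$ submatrix, and the order of its Dieudonné determinant can be found in
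$$\tilde O(r^{\omega-2}mn\,d^\omega)$$
operations (Corollary 5.2). In particular, in characteristic zero, one can decide whether a square system has a finite-dimensional solution space, and find that dimension, at the cost of one product. Unlike the algorithm of [14], ours need not return the lexicographically first set of independent columns.

We first turn $F$ into an infinite banded matrix over $\mathbb K$ whose diagonals are given by polynomials. The rank of $F$ can be read from a section with $\Theta(n^2d)$ rows. Banded elimination on this section would take about $n^{\omega+1}d^\omega$ operations. Instead, we eliminate in $\log n$ stages, each of which halves the dimension and doubles the precision.

The difficulty is to increase the precision of a Schur complement without going back to the large matrix that it came from. We achieve this by carrying along a few extra rows and columns. At prescribed positions, they spell out the whole state of the large system.

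This subroutine is deterministic and has another consequence, under the same kind of assumption on the characteristic. For $M\in\mathbb K[x]^{n\times n}$ of degree one, it computes $M(N-1)\cdots M(0)$ in $\tilde O(n^\omega\lceil N/n\rceil)$ operations (Corollary 4.2). The baby-step giant-step method [5, 6] takes $\tilde O(n^\omega\sqrt N)$. For $N=n$ the exponent thus drops from $\omega+1/2$ to $\omega$.

Several ingredients come from earlier work.

- Trading dimension for degree is standard for polynomial matrices [18]. The closest precedent for our recursion is Villard's division-free determinant algorithm [21]. It halves the dimension of a projected matrix sequence while doubling both its length and its degree in a second, commuting variable.
- Reading valuations from the ranks of block triangular matrices goes back to [20], and to [16] for skew fields.
- Factoring a transfer operator through the state at a given time is classical for time-varying systems [7]. Our extra rows and columns are in the spirit of Katz's cyclic vectors [12].
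- From [14] we take the idea of locating independent rows or columns through pivots. Adding them in batches, which makes the cost rank-sensitive, follows [14, 15].

*Outline.* Section 2 introduces the series that we compute with. Section 3 relates the rank of $F$ to ranks of constant matrices. Section 4 presents the deterministic subroutine and Section 5 the rank algorithm. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation

We write $G_{I,J}$ for the submatrix with rows $I$ and columns $J$, and $*$ for the set of all rows or all columns. Intervals $[a,b)$ consist of integers. Random elements are drawn independently and uniformly from a finite set $\Omega\subseteq\mathbb K$.

We use two standard facts. Multipoint evaluation, interpolation, Taylor shifts and conversion to the falling factorial basis take quasi-linear time [8]. For a constant matrix of dimensions $O(N)$, row and column rank profiles and solutions of linear systems with $O(N)$ right-hand sides take $\tilde O(N^\omega)$ operations [11].

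### 2.2 Rank and pivot orders

The algebra $\mathbb W$ has a skew field of fractions $\mathbb D$, and ranks are taken over $\mathbb D$. The order, that is, the degree in $\partial$, extends to $\mathbb D$ by $\operatorname{ord}(P^{-1}Q)=\operatorname{ord}Q-\operatorname{ord}P$. Its negative is a valuation.

Apply Gaussian elimination over $\mathbb D$ to a matrix $F$ of rank $r$ and size at most $d$, always choosing a pivot of largest order. After permuting rows and columns, this gives
$$F=L\,\operatorname{diag}(p_1,\dots,p_r)\,U. \tag{1}$$
Here $L$ is unit lower trapezoidal, $U$ is unit upper trapezoidal, and their entries have order at most $0$. The *pivot orders* $\nu_i=\operatorname{ord}p_i$ satisfy $d\ge\nu_1\ge\dots\ge\nu_r$. They describe the Smith–McMillan form at infinity and do not depend on the choices made [16].

If $F$ is square and nonsingular, then $\nu_1+\dots+\nu_n$ is the order of its Dieudonné determinant. This number is the dimension over $\mathbb K(x)$ of the $\mathbb K(x)\langle\partial\rangle$-module presented by $F$ [19]. In characteristic zero it is therefore the dimension, over the constants, of the full solution space of $Fy=0$.

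### 2.3 Series with polynomial diagonals

Let $\mathcal S$ be the ring of Laurent series $g=\sum_{w\ge w_0}T^wg_w(\theta)$ with $g_w\in\mathbb K[\theta]$, subject to the rule $p(\theta)T=Tp(\theta+1)$. The *exponents* of $g$ are the $w$ with $g_w\ne0$, and the least one is its *valuation*. To know $g$ modulo $T^N$ is to know the polynomials $g_w$ for $w<N$. These terms apply to matrices entrywise.

For $e\ge0$, define
$$\mathcal R_e=\{g\in\mathcal S:\ \deg g_w\le w+e\text{ for all }w\},\qquad \mathcal O=\mathcal R_0 .$$
Elements of $\mathcal R_e$ have valuation at least $-e$. The commutation rule gives $\mathcal R_e\mathcal R_f\subseteq\mathcal R_{e+f}$, $\mathcal R_e=T^{-e}\mathcal O$ and $T^{-1}\mathcal OT=\mathcal O$.

A matrix $G$ over $\mathcal O$ has a *constant term* $\overline G$ over $\mathbb K$, namely its coefficient of $T^0$. The constant term is multiplicative and is unchanged under conjugation by $T$. If $\overline G$ is invertible, a geometric series shows that $G$ is invertible over $\mathcal O$. We call $G$ *$\delta$-banded* if it is over $\mathcal O$ and its exponents are less than $\delta$.

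To a matrix $G$ over $\mathcal S$ we attach the infinite block matrix
$$G[i,j]=G_{i-j}(j),\qquad i,j\in\mathbb Z .$$
We call $i$ and $j$ *positions*. The commutation rule gives $(GH)[i,j]=\sum_kG[i,k]H[k,j]$, and this sum is finite. These infinite matrices act on sequences of vectors which vanish at all sufficiently negative positions. For intervals $W$ and $W'$, we write $G[W,W']$ for the corresponding finite block matrix.

If $G$ and $H$ are over $\mathcal O$ and $W'\subseteq W$, then
$$(GH)[W,W']=G[W,W]\,H[W,W']. \tag{2}$$
Moreover, $G[W,W]$ is block lower triangular with all diagonal blocks equal to $\overline G$. It is therefore injective, or surjective, whenever $\overline G$ is.

The first part of the next lemma is the evaluation and interpolation method of [4, 10].

**Lemma 2.1.** *Let $0\le e\le N$ with $N\ge 1$, and let the characteristic be zero or greater than $4N$. For matrices of dimensions at most $\mu$, each of the following takes $\tilde O((\mu N)^\omega)$ operations.*

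1. *Computing $GH$, where $G$ and $H$ are over $\mathcal R_e$ and have exponents less than $N$.*
2. *Computing $C^{-1}$ modulo $T^N$ from $C$ modulo $T^{N+2e}$, where $C$ is invertible and both $C$ and $C^{-1}$ are over $\mathcal R_e$.*

*Proof.* (1) The product has $O(N)$ nonzero coefficients, each of degree less than $4N$. It is thus determined by its columns at positions $[0,4N)$. The nonzero part of these columns is
$$G\big[[-2N,6N),[-N,5N)\big]\cdot H\big[[-N,5N),[0,4N)\big].$$
Evaluating the two factors and interpolating the result cost $\tilde O(\mu^2N^2)$.

(2) Write $C=C'+D$, where $C'$ is the known truncation. Then $C'^{-1}=\sum_{k\ge0}(C^{-1}D)^kC^{-1}$ has valuation at least $-e$ and agrees with $C^{-1}$ modulo $T^N$. Put $h=2N+e$ and solve the constant system
$$C'\big[[-2e,h+e),[-e,h+2e)\big]\;Y=I\big[[-2e,h+e),[0,N+e)\big].$$
The corresponding block of $C'^{-1}$ is a solution.

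Let $y$ be a column of the difference of two solutions, extended by zero. Then $C'y$ vanishes at all positions below $h+e$, so $y=C'^{-1}(C'y)$ vanishes at all positions below $h$. Hence any solution gives $C^{-1}[j+w,j]$ for $0\le j<N+e$ and $w<N$. The coefficient of $T^w$ in $C^{-1}$ has degree less than $N+e$, so we can interpolate it. ∎

### 2.4 Example

**Example 2.2.** Consider
$$F=\begin{bmatrix}1&x\\ \partial&x\partial\end{bmatrix},\qquad F'=\begin{bmatrix}1&x\\ \partial&x\partial+1\end{bmatrix}.$$
If $x$ and $\partial$ commuted, these matrices would have ranks $1$ and $2$. In fact $F'$ has rank $1$, since its second row is $\partial$ times its first row. The matrix $F$ has rank $2$: the pivot $\partial$ leaves the Schur complement $x-\partial^{-1}x\partial=\partial^{-1}$. Its pivot orders are $(1,-1)$, and $Fy=0$ has no nonzero solution.

## 3 Rank and order properties related to banded matrices

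### 3.1 A local factorization

For $\alpha\in\mathbb K$, the assignments
$$x\mapsto\alpha+T,\qquad \partial\mapsto T^{-2}(1+T\theta)$$
respect the relation $\partial x-x\partial=1$. They define a homomorphism $\varphi:\mathbb W\to\mathcal S$. Informally, $\varphi$ describes the action of operators on $e^{-1/T}\mathbb K((T))$, where $T=x-\alpha$.

Let $P$ have order $\nu$ and leading coefficient $p(x)$. The part of $\varphi(P)$ of highest degree in $\theta$ is $p(\alpha+T)T^{-\nu}\theta^\nu$, so $\varphi$ is injective. Furthermore,
$$\varphi(P)=T^{-2\nu}u\quad\text{with } u\in\mathcal O,\quad \overline u=p(\alpha). \tag{3}$$
For a matrix $F$ of size at most $d$, we put $\widehat F=T^{2d}\varphi(F)$.

**Theorem 3.1.** *Let $F\in\mathbb W^{m\times n}$ have size at most $d$, rank $r$ and pivot orders $\nu_1,\dots,\nu_r$. Put $e_i=2(d-\nu_i)$ and $\Delta=\operatorname{diag}(T^{e_1},\dots,T^{e_r})$. Then:*

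1. *$\widehat F$ is $(3d+1)$-banded;*
2. *$0\le e_1\le\dots\le e_r$ and $e_1+\dots+e_r\le3rd$;*
3. *for all but at most $r^2d$ values of $\alpha$, we have $\widehat F=E\Delta H$, where $E\in\mathcal O^{m\times r}$ and $H\in\mathcal O^{r\times n}$ have constant terms of rank $r$.*

*Proof.* We have $T^{2d}\varphi(x^i\partial^j)=(\alpha+T)^iT^{2d-2j}u$, where $u\in\mathcal O$ has exponents at most $j$. This proves (1). It also shows that the coefficients of $\widehat F$ have degree at most $d$ in $\alpha$.

Now let $\alpha$ be an indeterminate, and form the series over $\mathbb K(\alpha)$. By Eq. (3), $\varphi$ maps every nonzero element of $\mathbb W$ to an invertible series, so it extends to $\mathbb D$. It maps an element of order $\nu$ to $T^{-2\nu}$ times a unit of $\mathcal O$. Applying it to Eq. (1), we obtain
$$\widehat F=E\Delta H,\qquad E=T^{2d}\varphi(L)T^{-2d},\qquad H=\operatorname{diag}(u_1,\dots,u_r)\,\varphi(U),$$
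where $T^{2d}\varphi(p_i)=T^{e_i}u_i$. Both $E$ and $H$ are over $\mathcal O$. The matrix $E$ is unit lower trapezoidal, $H$ is upper trapezoidal, and $c_i=\overline{u_i}\in\mathbb K(\alpha)$ is nonzero. The leading $k\times k$ submatrix of $\widehat F$ therefore factors as $A_k=E_k\Delta_kH_k$, where the factors are the leading $k\times k$ submatrices.

Let $W=[0,N)$ with $N>e_r$. By Eq. (2), the kernel of $A_r[W,W]$ has dimension $\sum e_i$. If we extend a vector of this kernel by zero, then $A_r$ maps it to a sequence supported on $[N,N+3d)$. This map is injective because $A_r$ is invertible over $\mathcal S$. Hence $\sum e_i\le3rd$. The other inequalities in (2) follow from those on the $\nu_i$.

Next we bound the degrees of the $c_i$. Index the rows and columns of $A_k[W,W]$ by pairs $(i,\tau)$, where $i\le k$ and $\tau\in W$. Put
$$\mathcal I=\{(i,\tau):\tau\ge e_i\},\qquad \mathcal J=\{(i,\tau):\tau<N-e_i\}.$$
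The matrix $\Delta_k[W,W]$ is a permutation matrix on $\mathcal I\times\mathcal J$ and is zero elsewhere. So the minor of $A_k[W,W]$ on $\mathcal I\times\mathcal J$ is, up to sign, the principal minor of $E_k[W,W]$ on $\mathcal I$ times that of $H_k[W,W]$ on $\mathcal J$. By triangularity, it equals
$$\pm\prod_{i\le k}c_i^{\,N-e_i}.$$
This minor is a polynomial in $\alpha$ of degree at most $kNd$. Since that holds for every large $N$, the product $g_k=c_1\cdots c_k$ is a polynomial of degree at most $kd$. (This is a form of a theorem of Sato and Kashiwara [17].)

The polynomial $g_1\cdots g_r$ has at most $r^2d$ roots. Let $\alpha_0\in\mathbb K$ be any other value, and let $\Lambda$ be the local ring of $\mathbb K[\alpha]$ at $\alpha_0$. Every $c_i$ is a unit of $\Lambda$. We show by induction on $k$ that column $k$ of $E$ and row $k$ of $H$ have coefficients in $\Lambda[\theta]$.

By the induction hypothesis, $\widehat F-\sum_{i<k}E_{*,i}T^{e_i}H_{i,*}$ has coefficients in $\Lambda[\theta]$. Its row $k$ is $T^{e_k}H_{k,*}$, and its column $k$ is $E_{*,k}T^{e_k}u_k$. The constant term of $u_k=H_{k,k}$ is a unit of $\Lambda$, so $u_k^{-1}$ also has coefficients in $\Lambda[\theta]$. This completes the induction. Setting $\alpha=\alpha_0$ and undoing the permutations proves (3). ∎

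For the matrix $F$ of Example 2.2, the exponents are $(e_1,e_2)=(0,4)$.

**Lemma 3.2.** *Let $\alpha$ be as in Theorem 3.1(3), and let $R\in\mathbb K^{n\times m}$ be random. With probability at least $1-r^2/\#\Omega$, the matrix $G=R\widehat F$ factors as*
$$G=E\Delta H,\quad E\in\mathcal O^{n\times r}\text{ unit lower trapezoidal},\quad H\in\mathcal O^{r\times n},\ \operatorname{rank}\overline H=r. \tag{4}$$

*Proof.* Write $\widehat F=E'\Delta H'$ as in Theorem 3.1. The product of the $r$ leading principal minors of $R\overline{E'}$ is a nonzero polynomial of degree at most $r^2$ in the entries of $R$. By the Schwartz–Zippel lemma, it is nonzero at $R$ with the stated probability.

In that case, elimination over $\mathcal O$ gives $RE'=EQ$, where $E$ is unit lower trapezoidal and $Q$ is upper triangular with units on the diagonal. Since the $e_i$ are nondecreasing, $\Delta^{-1}Q\Delta$ is also over $\mathcal O$ and invertible over $\mathcal O$. Take $H=\Delta^{-1}Q\Delta H'$. ∎

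### 3.2 Pivots from a rank profile

Fix $G$ as in Eq. (4). A list $J$ of $s\le r$ column indices is *admissible* if $\overline H_{1..s,J}$ is invertible. Let $B_J$ be the $n\times n$ identity matrix with its rows indexed by $J$ replaced, in order, by the first $s$ rows of $G$. We write $J^c$ for the complement of $J$, and we set $e_0=0$.

The next lemma shows how to extend an admissible list. It involves a long interval of positions for only $\mu$ combinations of the columns, and a single position for each individual column.

**Lemma 3.3.** *Let $J$ be admissible of size $s$. Then $G_{1..s,J}$ and $B_J$ are invertible, with inverses over $\mathcal R_{e_s}$.*

*Furthermore, let $\mu\ge r-s$, $t\ge1$ and $W=[0,t)$. Let $X$ consist of the rows $s+1,\dots,\min(s+\mu,n)$ of $G$, and put $S=(XB_J^{-1})_{*,J^c}$. For a random $C\in\mathbb K^{(n-s)\times\mu}$, form*
$$M=\Big[\ (SC)\big[W,[1,t)\big]\ \Big|\ S[W,0]\ \Big].$$
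*Let $J'\subseteq J^c$ index the columns of $S[W,0]$ which belong to the column rank profile of $M$. With probability at least $1-r/\#\Omega$, both of the following hold.*

1. *The list $(J,J')$ is admissible, and $\#J'=\#\{i>s:e_i<t\}$.*
2. *For $0\le N\le t$, the rows of $M$ at positions below $N$ have rank $\sum_{i>s}\max(N-e_i,0)$.*

*Proof.* Split $\Delta$ into $\Delta_1,\Delta_2$, and the rows of $H$ into $H_1,H_2$, after index $s$. Then
$$G_{1..s,*}=E_{11}\Delta_1H_1,\qquad X=E_{21}\Delta_1H_1+E_{22}\Delta_2H_2.$$
Here $E_{11}$ is invertible over $\mathcal O$. The matrix $\overline{E_{22}}$ is injective, because $X$ contains the rows $s+1,\dots,r$ of $G$.

The matrix $A=G_{1..s,J}=E_{11}\Delta_1(H_1)_{*,J}$ has an inverse over $\mathcal R_{e_s}$. Listing the indices of $J$ first, we have
$$B_J^{-1}=\begin{bmatrix}A^{-1}&-(H_1)_{*,J}^{-1}(H_1)_{*,J^c}\\0&I\end{bmatrix}.$$
This proves the first assertion.

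The second block column $K$ of this matrix is over $\mathcal O$ and satisfies $H_1K=0$. Hence $S=E_{22}\Delta_2H''$ with $H''=H_2K$. The constant term $\overline{H''}$ is the Schur complement of $\overline H_{1..s,J}$ in $\overline H$, so it has full row rank $r-s$. With the stated probability, $\overline{H''}C$ has full row rank as well. We assume this from now on.

By Eq. (2), $M=E_{22}[W,W]\,M'$, where
$$M'=\Delta_2[W,W]\ \Big[\ (H''C)\big[W,[1,t)\big]\ \Big|\ H''[W,0]\ \Big].$$
The factor $E_{22}[W,W]$ is block lower triangular with injective diagonal blocks. It changes neither the column rank profile nor the ranks in (2), so we may work with $M'$. Index its rows by pairs $(i,\tau)$, with $s<i\le r$ and $\tau\in W$.

The columns of $(H''C)[W,[1,t)]$ span exactly the vectors which vanish at position $0$. Thus the left part of $M'$ spans the coordinate subspace indexed by the $(i,\tau)$ with $e_i<\tau<t$. Modulo this subspace, column $j$ of the right part has the entry $\overline{H''}_{i,j}$ at $(i,e_i)$ for each $i$ with $e_i<t$, and zeros elsewhere.

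So $J'$ is the column rank profile of the rows of $\overline{H''}$ with $e_i<t$. These are its top rows, and they are independent. Claim (1) now follows from the Schur complement formula for determinants. We also see that the columns of $M'$ span the coordinate subspace indexed by the $(i,\tau)$ with $e_i\le\tau<t$. This gives (2). ∎

## 4 Computing blocks of the inverse of a banded matrix

To use Lemma 3.3 we need blocks of $XB_J^{-1}$. Expanding all of $B_J^{-1}$ modulo $T^t$ would produce about $n^2t^2$ coefficients, and $t$ grows to about $nd$. This section avoids that expansion.

### 4.1 Algorithm

Let $n=2^L$ and $\delta\ge1$. Put
$$\mu_k=n/2^k,\qquad t_k=2^k\delta,\qquad\text{so that}\quad\mu_kt_k=n\delta .$$
A *tower* of height $\ell\le L$ is a sequence $B_0=I_n$, $B_{k+1}=B_k+U_kV_k$ for $0\le k<\ell$, such that:

- $U_k$ is a matrix over $\mathbb K$ with at most $\mu_k$ columns;
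- $V_k$ is $\delta$-banded;
- for $0\le k\le\ell$, the matrix $B_k$ is invertible and its inverse is over $\mathcal R_{t_k}$.

**Theorem 4.1.** *Let the characteristic be zero or greater than $\kappa n\delta$, for a sufficiently large absolute constant $\kappa$. Take a tower of height $\ell$, a $\delta$-banded matrix $X$ with at most $\mu_\ell$ rows, and a $\delta$-banded matrix $Y$ with at most $\mu_\ell$ columns. Let $W=[0,2t_\ell)$ and $a\in W$. Then Algorithm 1 deterministically computes*
$$(XB_\ell^{-1}Y)[W,W],\qquad (XB_\ell^{-1})[W,0],\qquad B_\ell^{-1}[a,0]$$
*using $\tilde O((n\delta)^\omega)$ operations in $\mathbb K$.*

**Corollary 4.2.** *Let $M\in\mathbb K[x]^{n\times n}$ have degree at most $d$, where $n,d\ge1$ are arbitrary. Let the characteristic be zero or greater than a sufficiently large constant times $nd$. Then $M(N-1)\cdots M(0)$ can be computed deterministically in $\tilde O((nd)^\omega\lceil N/n\rceil)$ operations.*

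*Proof.* Pad $M$ so that $n=2^L\ge2$. By cutting the product into pieces and shifting $x$, we may assume that $N\le n$. Take $\delta=d+1$ and the tower with
$$B_1=\dots=B_L=I-T^dM(\theta/d).$$
The inverse $\sum_k(T^dM(\theta/d))^k$ is over $\mathcal O$, and its block $[Nd,0]$ is the required product. ∎

The algorithm relies on auxiliary matrices which rearrange $n$ coordinates at $\delta$ positions into $\mu_k$ coordinates at $t_k$ positions. For $c\in\mathbb Z$ and $t=t_k$, let $\lambda\in\mathbb K[\theta]$ be the polynomial of degree less than $2t$ which equals $1$ on $[c,c+t)$ and $0$ on $[c+t,c+2t)$. With identity blocks of dimension $\mu_{k+1}$, define
$$p_k^c=\begin{bmatrix}\lambda I&(1-\lambda)T^{t}I\end{bmatrix},\qquad q_k^c=\begin{bmatrix}\lambda I\\ T^{-t}(1-\lambda)I\end{bmatrix}.$$
The *reader* and the *writer* of level $k$ at $c$ are
$$P_k^c=p_{k-1}^c\cdots p_0^c\in\mathcal S^{\mu_k\times n},\qquad Q_k^c=q_0^c\cdots q_{k-1}^c\in\mathcal S^{n\times\mu_k}.$$
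At level $0$, both are the identity.

We use them at the $O(\log(2n))$ positions of
$$\mathcal C=\{0\}\cup\{ht_k:\ 0\le h<35,\ 0\le k<\ell\}.$$
Let $\mathcal X_k$ be the matrix obtained by stacking $X$, $V_k,\dots,V_{\ell-1}$, $P_k^a$, and the $P_k^{c-\delta}$ for $c\in\mathcal C$. Let $\mathcal Y_k$ be the matrix obtained by placing side by side $Y$, $U_k,\dots,U_{\ell-1}$, and the $Q_k^c$ for $c\in\mathcal C$. The algorithm stores truncations of
$$Z_k=\mathcal X_kB_k^{-1}\mathcal Y_k ,$$
whose dimensions are $O(\mu_k\log(2n))$. For $k>0$, the matrices $\mathcal X_k$ and $\mathcal Y_k$ are never formed.

> **Algorithm 1.** InverseBlocks
>
> *Input:* a tower of height $\ell$, and $X,Y,a$ as in Theorem 4.1.
>
> *Output:* the three blocks of Theorem 4.1.
>
> 1. Compute $Z_0=\mathcal X_0\mathcal Y_0$.
> 2. For $k=0,\dots,\ell-1$, with $t=t_k$:
>    - (a) *Extend.* From $Z_k$ modulo $T^{3t}$, compute $Z_k$ modulo $T^{15t}$, using Eq. (5) and interpolation.
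>    - (b) *Update.* Compute $Z'=\mathcal X_kB_{k+1}^{-1}\mathcal Y_k$ modulo $T^{7t}$, using Eq. (6).
>    - (c) *Pack.* Delete the rows of $Z'$ which belong to $V_k$ and the columns which belong to $U_k$. Multiply the rows of each reader on the left by its factor $p_k$, and the columns of each writer on the right by its factor $q_k$. This gives $Z_{k+1}$ modulo $T^{6t}$.
> 3. Extract the output from $Z_\ell$ modulo $T^{3t_\ell}$.

### 4.2 Proof of correctness

**Lemma 4.3.** *The matrices $P_k^c$ and $Q_k^c$ are over $\mathcal R_{3t_k}$. Their exponents lie in $[0,t_k)$ and $(-t_k,0]$, respectively. For any matrix $G$ of suitable dimensions and any positions $i$ and $j$:*

- *$(P_k^cG)\big[[c,c+t_k),j\big]$ equals $G\big[[c,c+\delta),j\big]$, up to a fixed permutation of the rows;*
- *$(GQ_k^c)\big[i,[c,c+t_k)\big]$ equals $G\big[i,[c,c+\delta)\big]$, up to a fixed permutation of the columns.*

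*Proof.* The factors $p_k^c$ and $q_k^c$ are over $\mathcal R_{3t_k}$, with exponents in $\{0,t_k\}$ and $\{-t_k,0\}$. Since $t_0+\dots+t_{k-1}<t_k$, the first two assertions follow.

At a position $i\in[c,c+t_k)$, the matrix $p_k^c$ copies the first half of the coordinates at position $i$. At a position $i\in[c+t_k,c+2t_k)$, it copies the second half of the coordinates at position $i-t_k$. So its rows at $[c,c+t_{k+1})$ vanish outside the columns at $[c,c+t_k)$, where they form a permutation matrix. The same holds for $q_k^c$ with rows and columns exchanged. We conclude by induction on $k$. ∎

Consequently, with $t=t_k$, the exponents of $\mathcal X_k$ lie in $[0,t)$ and those of $\mathcal Y_k$ lie in $(-t,t)$. The matrix $Z_k$ is over $\mathcal R_{7t}$ and has valuation at least $-2t$.

**Lemma 4.4.** *Write $B,\mathcal X,\mathcal Y,Z,t$ for the objects of level $k$. If $j+t\le c\le i-t$, then*
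$$Z[i,j]=-(\mathcal XB^{-1})\big[i,[c,c+\delta)\big]\cdot B\big[[c,c+\delta),[c-\delta,c)\big]\cdot(B^{-1}\mathcal Y)\big[[c-\delta,c),j\big]. \tag{5}$$

*Proof.* Let $\Pi$ be the projection onto the positions at least $c$. As infinite matrices,
$$B^{-1}\Pi-\Pi B^{-1}=B^{-1}(\Pi B-B\Pi)B^{-1}.$$
Since $B$ is $\delta$-banded, $\Pi B-B\Pi$ agrees with $B$ on $[c,c+\delta)\times[c-\delta,c)$ and is zero elsewhere.

Multiply the identity on the left by block row $i$ of $\mathcal X$, which is supported on positions at least $c$. Multiply it on the right by block column $j$ of $\mathcal Y$, which is supported on positions below $c$. The left-hand side becomes $-Z[i,j]$, and Eq. (5) follows. ∎

We now prove that $Z_k$ is known modulo $T^{3t_k}$ when level $k$ is reached. This holds for $k=0$ because $B_0=I$.

**Extend.** Suppose that $Z_k$ is known modulo $T^N$, where $N\in\{3t,4t,\dots,14t\}$. We compute it modulo $T^{N+t}$. For $N\le w<N+t$, the coefficient of $T^w$ has degree at most $w+7t<22t$. It is therefore enough to find $Z_k[i,j]$ for $i=j+w$ and $0\le j<22t$.

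Let $c$ be the multiple of $t$ in $(j+N-2t,\ j+N-t]$. Then $0\le c<35t$, so $c\in\mathcal C$. Also $j+t\le c\le i-t$, so Eq. (5) applies. By Lemma 4.3, its two outer factors can be read from $Z_k$ itself.

- The left factor is in $Z_k\big[i,[c,c+t)\big]$, in the columns of the writer at $c$. This block involves exponents at most $i-c<3t\le N$.
- The right factor is in $Z_k\big[[c-\delta,c-\delta+t),j\big]$, in the rows of the reader at $c-\delta$. This block involves exponents less than $c+t-j\le N$.

Both factors are thus obtained by evaluating known coefficients. The middle factor is obtained by evaluating $B_k$. This computation extends every block of $Z_k$, including those of the readers and writers which will only be used at later levels.

**Update.** Put $C=I+V_kB_k^{-1}U_k$. The Woodbury identities give $C^{-1}=I-V_kB_{k+1}^{-1}U_k$ and
$$Z'=Z_k-(\mathcal X_kB_k^{-1}U_k)\,C^{-1}\,(V_kB_k^{-1}\mathcal Y_k). \tag{6}$$
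By the definition of a tower, $C$ and $C^{-1}$ are over $\mathcal R_{2t}$. The matrix $C-I$ and the two outer factors in Eq. (6) are submatrices of $Z_k$, so they are known modulo $T^{15t}$.

Lemma 2.1(2) gives $C^{-1}$ modulo $T^{11t}$. Each of the three factors has valuation at least $-2t$. Their product is therefore determined modulo $T^{7t}$, and Lemma 2.1(1) computes it.

**Pack.** By the definition of readers and writers, Step 2(c) turns $Z'$ into $Z_{k+1}$. The left factors have valuation at least $0$, and the right factors have valuation at least $-t$. So $Z_{k+1}$ is known modulo $T^{6t}=T^{3t_{k+1}}$.

**Output.** The first block of Theorem 4.1 is part of $Z_\ell[W,W]$. By Lemma 4.3, the second is found in $Z_\ell[W,[0,t_\ell)]$, using the writer at $0$. The third is found in $Z_\ell[[a,a+t_\ell),[0,t_\ell)]$, using also the reader at $a$. All exponents involved are less than $3t_\ell$.

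### 4.3 Proof of complexity

At level $k$, the matrices of series in Steps 2(b) and 2(c) have dimensions $O(\mu_k\log(2n))$. Their exponents and their degrees in $\theta$ are $O(t_k)$. By Lemma 2.1, these steps cost $\tilde O((\mu_kt_k)^\omega)=\tilde O((n\delta)^\omega)$. The same bound covers Step 1 and the explicit computation of $B_{k+1}$.

Step 2(a) has twelve rounds, each using $O(1)$ values of $c$. For a given $c$, the positions $i$ and $j$ range over $O(t_k)$ values. All these instances of Eq. (5) together form one product of three constant matrices of dimensions $O(n\delta\log(2n))$. The evaluations and interpolations cost $\tilde O((n\delta)^2)$.

There are at most $\log_2n$ levels, which gives the announced bound. The characteristic matters only for interpolation, where $O(n\delta)$ consecutive integers must be distinct in $\mathbb K$. This proves Theorem 4.1. ∎

## 5 Finding the rank and a nonsingular submatrix

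### 5.1 Algorithm

We build the tower one level at a time. The step taken from level $\ell$ finds the pivots with $e_i<t_{\ell+1}$. Since the $e_i$ have a bounded sum, few pivots remain after it, and these are the only ones that need more precision.

> **Algorithm 2.** IndependentColumns
>
> *Input:* $F\in\mathbb W^{m\times n}$ of size at most $d$.
>
> *Output:* a list $J$ of $\operatorname{rank}F$ independent columns, and the pivot orders of $F$.
>
> 1. Pad $F$ with zero columns so that $n=2^L\ge2$. Set $\delta=3d+1$, $J=()$ and $B_0=I_n$.
> 2. Draw $\alpha$ and $R\in\mathbb K^{n\times m}$. Compute $RF$, and then $G=\widehat{RF}=R\widehat F$.
> 3. For $\ell=0,\dots,L-1$, as long as $\#J<n$:
>    - (a) Set $s=\#J$, $\mu=\mu_\ell$ and $t=t_{\ell+1}$. Let $X$ consist of the rows $s+1,\dots,\min(s+\mu,n)$ of $G$.
>    - (b) Draw $C\in\mathbb K^{(n-s)\times\mu}$, and set $Y=I_{*,J^c}\,C$.
>    - (c) Call Algorithm 1 on $(B_0,\dots,B_\ell)$, $X$, $Y$ and $a=0$. From its output, assemble the matrix $M$ of Lemma 3.3.
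>    - (d) Find $J'$ from the column rank profile of $M$. Find the $e_i<t$ with $i>s$ from its row rank profile.
>    - (e) Set $U_\ell=I_{*,J'}$, $V_\ell=G_{s+1..s+\#J',*}-I_{J',*}$ and $B_{\ell+1}=B_\ell+U_\ell V_\ell$. Append $J'$ to $J$.
> 4. Return $J$ and the integers $\nu_i=d-e_i/2$.

Unlucky choices may violate the hypotheses of Algorithm 1. If a linear system turns out to be inconsistent, or if $\#J'$ exceeds the number of rows of $X$, we stop and count the run as an error.

**Theorem 5.1.** *Let $F\in\mathbb W^{m\times n}$ have size at most $d$ and rank $r$. Let the characteristic be zero or greater than a sufficiently large constant times $nd$. Algorithm 2 uses $\tilde O(mn^{\omega-1}d^2+(nd)^\omega)$ operations in $\mathbb K$. With probability at least $1-3n^2d/\#\Omega$, it returns $r$ independent columns of $F$ and the pivot orders of $F$.*

Calling this algorithm on few columns at a time makes the cost rank-sensitive.

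**Corollary 5.2.** *Let $F\in\mathbb W^{m\times n}$ be nonzero, of size at most $d$ and of unknown rank $r$. Let the characteristic be zero or greater than a sufficiently large constant times $\min(m,n)d$. There is a Monte Carlo algorithm which, with probability at least $1-12(m+n+1)r^2d/\#\Omega$, uses*
$$\tilde O(r^{\omega-2}mn\,d^\omega)$$
*operations in $\mathbb K$ and returns:*

- *the rank $r$;*
- *sets $I$ and $J$ of size $r$ such that $F_{I,J}$ is nonsingular;*
- *the order of the Dieudonné determinant of $F_{I,J}$.*

*If $F$ is square and nonsingular and the characteristic is zero, the last number is the dimension of the solution space of $Fy=0$.*

**Corollary 5.3.** *Consider the ring $\mathbb K\langle z,\sigma\rangle$ of recurrence operators, where $\sigma z=(z+1)\sigma$. Let $F$ be a nonzero $m\times n$ matrix over this ring, of degree at most $d$ in each of $z$ and $\sigma$. Its rank and a nonsingular submatrix of maximal dimension can be found under the assumptions and within the bounds of Corollary 5.2, with $d$ replaced by $2d$.*

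### 5.2 Proof of correctness

Assume that $\alpha$, $R$ and each $C$ satisfy the conclusions of Theorem 3.1, Lemma 3.2 and Lemma 3.3. This fails with probability at most $(r^2d+r^2+rL)/\#\Omega$. Both $r$ and $L$ are at most the original number of columns, which gives the bound in Theorem 5.1.

We claim that the following hold when level $\ell$ is reached.

- The list $J$ is admissible, and $B_\ell=B_J$.
- The sequence $(B_0,\dots,B_\ell)$ is a tower.
- We have $r-\#J\le\mu_\ell$.
- If $\ell\ge1$, then $\#J=\#\{i:e_i<t_\ell\}$.

They are clear for $\ell=0$. If they hold at level $\ell$, then Theorem 4.1 applies, and Step 3(c) produces the matrix $M$ of Lemma 3.3.

By Lemma 3.3(1), the new list $J$ is admissible and has size $\#\{i:e_i<t_{\ell+1}\}$. Step 3(e) replaces the unit rows indexed by $J'$ with the next rows of $G$, so $B_{\ell+1}=B_J$. By the first assertion of Lemma 3.3, its inverse is over $\mathcal R_{t_{\ell+1}}$. The matrix $V_\ell$ is $\delta$-banded and $\#J'\le\mu_\ell$, so the extended sequence is a tower.

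Every remaining exponent is at least $t_{\ell+1}$. Theorem 3.1(2) therefore gives
$$r-\#J\le\frac{3rd}{t_{\ell+1}}<\frac{n\delta}{t_{\ell+1}}=\mu_{\ell+1}.$$
This proves the claim. Since $\mu_L=1$, the strict inequality also shows that $\#J=r$ at the end.

The ranks in Lemma 3.3(2) are read from the row rank profile of $M$. The difference between those for $N+1$ and $N$ is $\#\{i>s:e_i\le N\}$. So Step 3(d) finds the exponents, and Step 4 returns the pivot orders.

Finally, suppose that the columns of $F_{*,J}$ are dependent over $\mathbb D$. Clearing denominators on the right gives $F_{*,J}\,y=0$ for some nonzero vector $y$ over $\mathbb W$. Then $G_{1..r,J}\,\varphi(y)=0$. This is impossible, because $G_{1..r,J}$ is invertible and $\varphi$ is injective.

### 5.3 Proof of complexity

Computing $RF$ takes $(d+1)^2$ constant matrix products, for a total of $O((m+n)n^{\omega-1}d^2)$ operations.

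To apply $\varphi$ to an operator of degree less than $2h$ in each variable, write it as
$$P_{00}+x^hP_{10}+P_{01}\partial^h+x^hP_{11}\partial^h,$$
where each $P_{ij}$ has degree less than $h$ in each variable. We make four recursive calls, and compute $\varphi(x)^h$ and $\varphi(\partial)^h$ by repeated squaring. All series involved are in $\mathcal R_{O(h)}$ and have exponents $O(h)$. By Lemma 2.1, the work outside the recursive calls is $\tilde O(h^\omega)$. Each entry thus costs $\tilde O(d^\omega)$, and $G$ costs $\tilde O(n^2d^\omega)$.

Each of the $L$ iterations calls Algorithm 1 once. It also finds the rank profiles of $M$, which has at most $\mu_\ell t_{\ell+1}=2n\delta$ rows and at most $2n\delta+n$ columns. Both tasks take $\tilde O((nd)^\omega)$ operations. This completes the proof of Theorem 5.1. ∎

*Proof of Corollary 5.2.* We maintain a basis $J$ of the columns processed so far, starting from the empty list. At each step we adjoin the next $\max(\#J,1)$ columns, or all remaining ones if there are fewer. We then replace $J$ by the output of Algorithm 2 on the resulting submatrix.

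As long as no call fails, each call has $n'\le2r\le 2m$ columns. It fails with probability at most $12r^2d/\#\Omega$, and it costs $\tilde O(n'r^{\omega-2}m\,d^\omega)$. In every call but the last, at least half of the columns are new. The values of $n'$ therefore sum to $O(n)$. So at most $n$ calls give $r$ independent columns $J$ within the announced cost.

To find rows, we use the anti-automorphism $x^i\partial^j\mapsto x^j\partial^i$ of $\mathbb W$, which preserves size. Apply it to the entries of $F_{*,J}$ and transpose. Left dependencies among the rows of $F_{*,J}$ become right dependencies among the columns of the new matrix. The same procedure thus finds $I$ with at most $m$ calls. One last call on $F_{I,J}$ gives its pivot orders, whose sum is the order of its determinant. ∎

*Proof of Corollary 5.3.* The assignments $z\mapsto x\partial$ and $\sigma\mapsto\partial$ respect the commutation rule. The resulting homomorphism to $\mathbb W$ sends $z(z-1)\cdots(z-i+1)\sigma^j$ to $x^i\partial^{i+j}$. It is therefore injective, and the image of $F$ has size at most $2d$. Computing this image takes $\tilde O(d^2)$ operations per entry.

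The embedding extends to the skew fields of fractions, so it preserves the rank of every submatrix. We conclude by Corollary 5.2. ∎

## 6 Topics for further research

Our algorithm chooses pivots by their order, so it does not give the rank profile. The profile can be recovered by binary search with $O(r\log n)$ rank computations, but this loses a factor $r$. We do not know whether it can be found within the bound of Corollary 5.2.

Randomness enters only through the point $\alpha$ and the constant matrices $R$ and $C$. A Las Vegas or deterministic algorithm with the same cost would complete the analogy with [18] and [14]. This seems to require certifying that a large Schur complement is zero without writing it down.

Finally, our bounds use a single parameter for order and degree, and it would be useful to treat the two separately. We also do not cover small characteristic, where there are too few points to construct the readers and writers, or $q$-difference operators, for which we have no analogue of Eq. (3).
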